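# TREMOR: Near-Optimal Sample Complexity for the Entire Pareto Front in Stochastic Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective learning is often used to offer a menu of trade-offs, which calls for a near-optimal model for *every* weighting of the $S$ objectives. The number of models such a menu needs is well understood, but the number of stochastic gradients needed to train them is not. We determine this number, up to logarithmic factors, for every fixed $S$ and smooth, Lipschitz, convex losses. Our algorithm, TREMOR (**tre**e-integrated **m**ulti-gradient estimat**or**), runs a recursive multi-gradient estimator down a tree that spans the Pareto front. For accuracy $\epsilon$, strong convexity $\mu\ge0$ and $\kappa=1/\max\{\mu,\epsilon\}$, it uses $\tilde O(\kappa\epsilon^{-\max\{1,(S-1)/2\}})$ stochastic gradients. With two or three objectives, the whole front therefore costs as much as a single model, up to logarithms. For finite sums of $n$ terms, the cost is $\tilde O(\min\{\sqrt{n\kappa/\epsilon},\kappa/\epsilon\})$ if $S=2$ and $\tilde O(\min\{\sqrt{n\kappa},\kappa\}\epsilon^{-(S-1)/2})$ if $S\ge3$. We prove matching lower bounds for all randomized algorithms. Finally, we show that methods which evaluate each sample only once need $\Omega(\kappa\epsilon^{-(S+1)/2})$ gradients.

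## 1 Introduction

**1) Background of Pareto front learning:** Consider $S\ge2$ convex risks
$$f(x)=(f_1(x),\dots,f_S(x)),\qquad f_s(x)=\mathbb E_\xi f_s(x;\xi),\qquad x\in X\subset\mathbb R^d .$$
In the *finite-sum* setting, $\xi$ is uniform on $n$ data points. In the *stochastic* setting, written $n=\infty$, its law is arbitrary. The weakly Pareto-optimal points are the minimizers of $F_\lambda=\langle\lambda,f\rangle$, with $\lambda$ in the probability simplex $\Delta\subset\mathbb R^S$. Multi-gradient methods return one such point. We study the cost of solving all these problems at once.

**2) Motivating application: Choosing the trade-off after training.** A ranking model may be trained on relevance, click and purchase labels whose relative importance is fixed only at deployment. Class reweighting and regularization paths have the same form, with $S=2$. The usual remedy is to train one model per point of a grid of weights. This multiplies the cost of training by the size of the grid.

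**3) Related works and motivation:** Most existing theory bounds the size of the grid. For one parameter, Giesen et al. (2012) show that order $\epsilon^{-1/2}$ points are sufficient and can be necessary. Ndiaye et al. (2019) relate the count to the regularity of the loss. For $S$ objectives, the corresponding count $\epsilon^{-(S-1)/2}$ comes from polytope approximation (Dudley, 1974).

Less is known about the total work. Liu and Grigas (2023) follow a one-parameter path using second-order information. Dong, Grigas and Gupta (2025) argue that gradient calls are the right measure and that grid methods waste information from nearby weights. Using exact gradients, they obtain fast rates for one-parameter paths that are several times differentiable. For general smooth convex losses, however, the path need not be differentiable. Mavrothalassitis et al. (2024) reuse gradients in a different family of problems, the prefix sums of a data stream. To our knowledge, the following question is open even for $S=2$.

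> **(Q):** How many sampled gradients are needed to learn the entire Pareto front, and when is this no more expensive than learning one point of it?

Our starting point is STIMULUS (Liu et al., 2025). To find one Pareto-stationary point, it maintains a SARAH/SPIDER recursion (Nguyen et al., 2017; Fang et al., 2018) for each objective and chooses the weights afterwards. Because such an estimate is not tied to a weight, it can be passed on to many different weights. We exploit this by letting the recursion branch.

**Table 1:** Oracle calls for the entire front, ignoring logarithms and factors depending on $S$. The baselines are given a grid of optimal size for free.

| Setting | Method | $S=2$ | $S\ge3$ |
|---|---|---|---|
| Stochastic | Grid + SGD | $\kappa\epsilon^{-3/2}$ | $\kappa\epsilon^{-(S+1)/2}$ |
| Stochastic | **TREMOR and lower bound** | $\kappa\epsilon^{-1}$ | $\kappa\epsilon^{-(S-1)/2}$ |
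| Finite sum | Grid + Katyusha (Allen-Zhu, 2018a) | $(n+\sqrt{n\kappa})\epsilon^{-1/2}$ | $(n+\sqrt{n\kappa})\epsilon^{-(S-1)/2}$ |
| Finite sum | **TREMOR and lower bound** | $\min\{\sqrt{n\kappa/\epsilon},\kappa/\epsilon\}$ | $\min\{\sqrt{n\kappa},\kappa\}\epsilon^{-(S-1)/2}$ |

**4) Technical challenges:** (1) Without strong convexity, the minimizer can jump as $\lambda$ varies, so a tree over weights does not control the variance. (2) Bounding the estimation error by Euclidean movement alone loses powers of $\kappa$. (3) Selecting a stored model for a given $\lambda$ requires comparing risks to accuracy $\epsilon$, which naively takes $\epsilon^{-2}$ samples per model. (4) A lower bound must place many independent hard problems inside one smooth convex loss, with each query touching only one of them.

**5) Main contributions:**

- We propose TREMOR and prove the upper bounds of Table 1. They hold with high probability, simultaneously for all weights, in every dimension.
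- We prove matching lower bounds in $n$, $\kappa$ and $\epsilon$ for all randomized algorithms. In the stochastic setting, the front costs as much as one point, up to logarithms, exactly when $S\le3$.
- We show that these rates require evaluating the same sample at several points, as recursive estimators do.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean or Frobenius norm and set $k=S-1$. The matrix $\nabla f(x;\xi)\in\mathbb R^{d\times S}$ has the $S$ gradients as its columns. Let $J(x;\xi)=(f(x;\xi),\nabla f(x;\xi))$ and $J(x)=\mathbb EJ(x;\xi)$. A subscript $\mathcal A$ denotes the average over a batch $\mathcal A$. The symbols $O$, $\Omega$ and $\lesssim$ hide factors depending only on $S$. A tilde also hides polylogarithmic factors.

**Definition 1 ($\epsilon$-Pareto map).** Let $\mathrm{gap}_\lambda(x)=F_\lambda(x)-\min_XF_\lambda$. A map $\hat x:\Delta\to X$ is an $\epsilon$-Pareto map if $\mathrm{gap}_\lambda(\hat x(\lambda))\le\epsilon$ for every $\lambda\in\Delta$.

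The maps we construct have finite range. By the minimax theorem, every $x\in X$ is then matched, within $\epsilon$ in all objectives, by a convex combination of the points in that range.

**Definition 2 (Sample complexity).** An incremental first-order oracle (IFO) call returns $J(x;\xi)$ at a chosen $x\in\mathbb R^d$. For finite sums, the algorithm chooses $\xi$. In the stochastic setting, it uses either a fresh sample or one drawn earlier. The sample complexity is the number of IFO calls made before the algorithm outputs its map. Evaluating the map may use no further calls.

## 3 The TREMOR Algorithm

We use the normalization of Assumption 1 below and fix $x_0\in X$. Subtracting constants, we take $f(x_0;\xi)=0$. This is free, because the algorithm uses only differences of values.

If $\mu<\epsilon$, replace each loss by $\frac12(f_s(x;\xi)+\frac\epsilon2|x-x_0|^2)$ and ask for accuracy $\epsilon/4$. This preserves Assumption 1 with modulus $\epsilon/2$ and yields accuracy $\epsilon$ for the original problem. In describing and analyzing the algorithm, we therefore assume $\mu\ge\epsilon$ and $\kappa=1/\mu$.

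### 3.1 A Tree of Reference Points

Define
$$H(u)=\max_{\lambda\in\Delta}\{\langle\lambda,u\rangle-\tfrac12|\lambda|^2\},\qquad \Phi_w(x)=H(f(x)+w).$$
The gradient of $H$ is the Euclidean projection $\Pi$ onto $\Delta$. The function $\Phi_w$ is a smoothed Chebyshev scalarization. Indexing the front by $w$ instead of $\lambda$ is a form of the parametrization of Minty (1962), and it removes the jumps in challenge (1).

Let $W=[-3,3]^k\times\{0\}$. Level $\ell$ of the tree consists of the $2^{k\ell}$ dyadic subcubes of $W$, each identified with its center. Set $h_\ell=3\sqrt k\,2^{-\ell}$. This is the circumradius of a level-$\ell$ cube and also the distance from its center to its parent's center.

Let $L$ be the first level with $h_L^2\le\epsilon/14$. For failure probability $p$ and a sufficiently large constant $C_S$, put
$$\eta=h_L^2,\qquad \Lambda=C_S\log\frac2{\epsilon p},\qquad b_\ell=\Big\lceil\frac{\Lambda^6\kappa h_\ell^2}\eta\Big\rceil .$$
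A *level-$\ell$ batch* consists of $b_\ell$ fresh independent samples, or of the whole dataset if $b_\ell\ge n$. This schedule follows the principle of multilevel Monte Carlo for parametric integration (Heinrich and Sindambiwe, 1999).

### 3.2 The Tree-Integrated Estimator

Each node $w$ stores a point $y_w$ and an estimate $\hat J_w=(a_w,U_w)$ of $J(y_w)$. If $v$ is the parent of $w$, the estimate is
$$\hat J_w=\hat J_v+J_{\mathcal A}(y_w)-J_{\mathcal A}(y_v).\tag{1}$$
To find $y_w$, we use a convex model whose gradient is the recursive multi-gradient estimate:
$$\hat f(x)=a_v+f_{\mathcal A}(x)-f_{\mathcal A}(y_v)+(U_v-\nabla f_{\mathcal A}(y_v))^\top(x-y_v).\tag{2}$$
Gradient-corrected models of this kind appear in DANE (Shamir et al., 2014). The doubling regularization in Step 2 below is adapted from Allen-Zhu (2018b) and Davis et al. (2021).

**Algorithm 1 (TREMOR).** Let $I=\lceil\log_2(\kappa/\eta)\rceil$ and $\nu_i=2^i\mu$.

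1. At the root, draw a level-0 batch $\mathcal A$. Store the point $x_0$ and the estimate $(0,\nabla f_{\mathcal A}(x_0))$.
2. For $\ell=1,\dots,L$ and each level-$\ell$ node $w$ with parent $v$, set $R_0=0$ and do the following.
   - For $i=0,\dots,I$, draw a level-$\ell$ batch and form (2). Using Lemma 4, compute $z_i\in X$ within distance $\Lambda^{-1}\sqrt{\eta/\nu_i}$ of the minimizer of $H(\hat f+w)+R_i$ over $X$. Set $R_{i+1}=R_i+\frac{\nu_i}2|\cdot-z_i|^2$.
   - Set $y_w=z_I$. Draw another level-$\ell$ batch and apply (1).
3. Draw one level-$L$ batch $\mathcal B$. Store $J_{\mathcal B}(y_w)$ for every leaf $w$.

### 3.3 Selecting a Model for a Given Weight

Round $\lambda$ to a fixed $\eta$-net of $\Delta$ in the $\ell_1$ norm, of size $O(\eta^{-k})$. Call a leaf $w$ a *candidate* if $|\Pi(a_w+w)-\lambda|\le3\sqrt\eta$. For candidates $v,w$, estimate $F_\lambda(y_w)-F_\lambda(y_v)$ by
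$$\Gamma(v,w)=\langle\lambda,f_{\mathcal B}(y_w)-f_{\mathcal B}(y_v)\rangle+\langle(U_v-\nabla f_{\mathcal B}(y_v))\lambda,\;y_w-y_v\rangle .$$
Return $y_w$ for a candidate $w$ that minimizes $\max_v\Gamma(v,w)$, or $x_0$ if there is no candidate. All leaves share $\mathcal B$, so these comparisons use stored quantities only.

## 4 Sample Complexity Analysis

**Assumption 1.** The set $X$ is compact and convex, with diameter at most 1. Each $f_s(\cdot;\xi)$ is $\mu$-strongly convex and 1-smooth on $\mathbb R^d$, where $\mu\in[0,1]$. Its gradient has norm at most 1 on $X$.

The unit constants are a normalization. For diameter $D_0$, Lipschitz constant $G_0$ and smoothness $L_0$, rescale $x$ by $D_0$ and divide the losses by $\max\{G_0D_0,L_0D_0^2\}$. With $\kappa=1/\max\{\mu,\epsilon\}$, define
$$Q^*=\begin{cases}\min\{\sqrt{n\kappa/\epsilon},\ \kappa/\epsilon\},&S=2,\\[2pt] \min\{\sqrt{n\kappa},\ \kappa\}\,\epsilon^{-(S-1)/2},&S\ge3.\end{cases}$$

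### 4.1 Sample Complexity of TREMOR

**Theorem 1 (Upper bound).** Under Assumption 1, for all $\epsilon,p\in(0,1)$ and $n\in\mathbb N\cup\{\infty\}$, TREMOR makes $\tilde O(Q^*)$ IFO calls. It returns an $\epsilon$-Pareto map with probability at least $1-p$.

### 4.2 Matching Lower Bounds

**Theorem 2 (Lower bound).** There is an absolute constant $c_0>0$ such that the following holds whenever $\max\{\mu,\epsilon\}\le c_0$ and $n\in\mathbb N\cup\{\infty\}$. Suppose a randomized algorithm makes at most $Q$ IFO calls. Suppose also that it returns an $\epsilon$-Pareto map with probability at least $2/3$ on every instance of dimension at most $S+\kappa$ satisfying Assumption 1. Then $Q=\Omega(Q^*)$.

**Corollary 1 (Stochastic setting).** For $n=\infty$ and $\max\{\mu,\epsilon\}\le c_0$, the optimal sample complexity is $\tilde\Theta(\kappa\epsilon^{-\max\{1,(S-1)/2\}})$. For merely convex losses, it is $\tilde\Theta(\epsilon^{-\max\{2,(S+1)/2\}})$.

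**Theorem 3 (Sample reuse is necessary).** In Theorem 2, let $n=\infty$ and suppose that every call uses a fresh sample. Then $Q=\Omega(\kappa\epsilon^{-(S+1)/2})$.

We make three remarks.

**1)** One stochastic problem already costs order $\kappa/\epsilon$ (Nemirovski and Yudin, 1983). The front has the same cost, up to logarithms, exactly for $S\le3$. The reason is that each level has $2^{S-1}$ times as many nodes as the previous one, while its batches are four times smaller.

**2)** For finite sums, the threshold is $n\approx\kappa$. Below it, sharing gradients saves at most logarithmic factors over the baseline in the worst case. Above it, the cost grows at most like $\sqrt n$ for $S=2$ and does not grow with $n$ for $S\ge3$.

**3)** Theorem 3 covers warm starts, interpolation and preference-conditioned models, whenever they are trained with one evaluation per sample. Up to logarithms, TREMOR improves on all such methods by a factor $\epsilon^{-1/2}$ for $S=2$ and $\epsilon^{-1}$ for $S\ge3$.

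## 5 Conclusion

We determined, up to logarithmic factors, how many sampled gradients are needed to learn a convex Pareto front. The optimal method integrates multi-gradient differences along a tree that spans the front. Our bounds count oracle calls and treat $S$ as fixed. The sharp dependence of the constants on $S$, the logarithmic factors and the practical performance remain to be studied.

## Appendix A: Proof of the Sample Complexity of TREMOR

| Notation | Definition |
|---|---|
| $x_w$ | The minimizer of $\Phi_w$ over $X$ |
| $\lambda_w$ | $\Pi(f(x_w)+w)$ |
| $e_w(x)$ | $\Phi_w(x)-\Phi_w(x_w)$ |
| $\delta,\ \rho$ | $\sqrt{\mu\eta}/\Lambda^2$ and $\sqrt{\mu\eta}/\Lambda$, respectively |

The function $\Phi_w$ is $\mu$-strongly convex and 1-Lipschitz on $X$. We take $C_S$ large enough that $\Lambda\ge\max\{200,L+1,I+1\}$. We use two standard facts.

First, a convex 1-smooth function $\phi$ satisfies
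$$\phi(u')\ge\phi(u)+\langle\nabla\phi(u),u'-u\rangle+\tfrac12|\nabla\phi(u')-\nabla\phi(u)|^2.\tag{3}$$

Second, let $Z$ be a random vector with $|Z|\le B$ and $\mathbb E|Z|^2\le\sigma^2$. By the vector Bernstein inequality (Pinelis, 1994), the mean $\bar Z$ of $b$ independent copies satisfies, with probability at least $1-2e^{-\Lambda}$,
$$|\bar Z-\mathbb EZ|\le2\sigma\sqrt{\Lambda/b}+2B\Lambda/b.\tag{4}$$
If a batch is the whole dataset, its sampling error is zero and the bounds derived from (4) hold trivially.

**Lemma 1.** For all $x\in X$ and $w,w'\in W$:

1. The point $x_w$ minimizes $F_{\lambda_w}$ over $X$, and $\mathrm{gap}_{\lambda_w}(x)+\frac12|\Pi(f(x)+w)-\lambda_w|^2\le e_w(x)$.
2. We have $|\lambda_{w'}-\lambda_w|\le|w'-w|$ and $\sqrt{2e_{w'}(x)}\le\sqrt{2e_w(x)}+|w'-w|$.
3. The map $w\mapsto\lambda_w$ sends $W$ onto $\Delta$.

*Proof.* (1) Since $\nabla\Phi_w(x_w)=\nabla F_{\lambda_w}(x_w)$, the two problems have the same optimality condition at $x_w$. The inequality is (3) for $H$ at $f(x_w)+w$ and $f(x)+w$.

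(2) Put $u=w'-w$. Then
$$|\lambda_{w'}-\lambda_w|^2\overset{(a)}\le\langle\lambda_{w'}-\lambda_w,f(x_{w'})-f(x_w)+u\rangle\overset{(b)}\le\langle\lambda_{w'}-\lambda_w,u\rangle,$$
where (a) is firm nonexpansiveness of $\Pi$ and (b) uses part 1 at $w$ and $w'$. This proves the first claim.

For the second, smoothness of $H$ gives
$$\Phi_{w'}(x)\le\Phi_w(x)+\langle\Pi(f(x)+w),u\rangle+\tfrac12|u|^2.$$
Choosing $\lambda_w$ in the definition of $H$ and using part 1 gives $\min_X\Phi_{w'}\ge\Phi_w(x_w)+\langle\lambda_w,u\rangle$. Subtracting and using part 1 again,
$$e_{w'}(x)\le e_w(x)+\sqrt{2e_w(x)}\,|u|+\tfrac12|u|^2=\tfrac12\big(\sqrt{2e_w(x)}+|u|\big)^2 .$$

(3) Given $\lambda$, let $x$ minimize $F_\lambda$, and set $u=\lambda-f(x)$ and $w=u-u_S\mathbf 1$. Since $|f_s|\le1$ on $X$, we have $w\in W$. Also $\Pi(f(x)+w)=\Pi(\lambda-u_S\mathbf 1)=\lambda$. Thus $x$ satisfies the optimality condition for $\Phi_w$, and $\lambda_w=\lambda$. ∎

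The next lemma is the standard variance bound of Xiao and Zhang (2014).

**Lemma 2.** If $x,y\in X$ both have $\mathrm{gap}_\lambda\le\gamma$, then
$$|x-y|^2\le8\kappa\gamma,\qquad\mathbb E|(\nabla f(x;\xi)-\nabla f(y;\xi))\lambda|^2\le8\gamma .$$

*Proof.* Let $x^*$ minimize $F_\lambda$ over $X$. By optimality,
$$\gamma\ge F_\lambda(x)-F_\lambda(x^*)-\langle\nabla F_\lambda(x^*),x-x^*\rangle .$$
The right side is at least $\frac\mu2|x-x^*|^2$. By (3) for each sample, it is also at least $\frac12\mathbb E|(\nabla f(x;\xi)-\nabla f(x^*;\xi))\lambda|^2$. The same holds for $y$, and the triangle inequality completes the proof. ∎

At a level-$\ell$ node $w$, we measure estimation errors by
$$\|(a,U)\|_w=\sqrt\mu\,|a|+|U\lambda_w|+h_\ell|U| .$$
If $v$ is the parent of $w$, then $|\lambda_w-\lambda_v|\le h_\ell$ by Lemma 1, and $h_{\ell-1}=2h_\ell$. Therefore
$$\|\cdot\|_w\le\|\cdot\|_v.\tag{5}$$
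Inherited errors thus never grow, even though the weight changes.

**Lemma 3.** Let $w$ be at level $\ell$, and fix $x,y\in X$ with $e_w(x),e_w(y)\le8h_\ell^2$. With probability at least $1-8e^{-\Lambda}$, a level-$\ell$ batch satisfies
$$\|J_{\mathcal A}(x)-J_{\mathcal A}(y)-J(x)+J(y)\|_w\le\delta,\qquad 2h_\ell|\nabla f_{\mathcal A}(y)-\nabla f(y)|\le\delta .$$

*Proof.* Write $h=h_\ell$. Lemmas 1 and 2 give $|x-y|\le8h\sqrt\kappa$. Hence each of
$$\sqrt\mu\,(f(x;\xi)-f(y;\xi)),\qquad h(\nabla f(x;\xi)-\nabla f(y;\xi)),\qquad h\nabla f(y;\xi)$$
has norm at most $8\sqrt S\,h$. The vector $(\nabla f(x;\xi)-\nabla f(y;\xi))\lambda_w$ has norm at most $8h\sqrt\kappa$ and second moment at most $64h^2$.

Since $b_\ell\ge\kappa\Lambda$, inequality (4) bounds all four sampling errors by $O(h\sqrt{\Lambda/b_\ell})=O(\delta/\sqrt\Lambda)$. The claim follows for large $C_S$. ∎

**Lemma 4.** Each $z_i$ in Algorithm 1 can be computed with $\tilde O(b+\sqrt{b\kappa})$ IFO calls and failure probability at most $e^{-\Lambda}$, where $b=|\mathcal A|$.

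*Proof.* Define
$$\mathcal L(x,\lambda)=\langle\lambda,\hat f(x)+w\rangle-\tfrac12|\lambda|^2+R_i(x),\qquad\mathcal D(\lambda)=\min_{x\in X}\mathcal L(x,\lambda),$$
and let $x(\lambda)$ be the inner minimizer. The function $\mathcal D$ is 1-strongly concave. By the minimax theorem, the point to be approximated is $x(\hat\lambda)$, where $\hat\lambda$ maximizes $\mathcal D$ over $\Delta$.

We always have $|a_v|,|U_v|\le\sqrt S(L+1)$ and $\nu_i\le2/\eta$. So the values and gradients of $\hat f$ and $R_i$ on $X$ are polynomially bounded in $1/\epsilon$. By strong convexity, so is the Lipschitz constant of $x(\cdot)$.

We use Theorem 2.1 of Allen-Zhu (2018a). It concerns an average of $b$ convex 1-smooth functions plus a known $\mu$-strongly convex proximal term. For such a problem, Katyusha reduces the expected gap by a factor $\omega$ using $O((b+\sqrt{b\kappa})\log(1/\omega))$ gradients. We move $\frac\mu2|x|^2$, the affine terms, $R_i$ and the constraint into the proximal term.

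By Markov's inequality, for each $\lambda$ we obtain an $\omega$-minimizer $x'$ of $\mathcal L(\cdot,\lambda)$, with logarithmic dependence on $1/\omega$ and on the inverse failure probability. One more pass over the batch evaluates $\hat f(x')$. For all $\lambda'\in\Delta$,
$$\mathcal D(\lambda')\le\mathcal L(x',\lambda')\le\mathcal D(\lambda)+\omega+\langle\nabla_\lambda\mathcal L(x',\lambda),\lambda'-\lambda\rangle .$$

Run the center-of-gravity method on $\Delta$, discarding the points where this inner product is negative. If it vanishes on all of $\Delta$, the current $\lambda$ is $\omega$-optimal and we stop. A discarded point has value at most $\mathcal D(\lambda)+\omega$.

By Grünbaum's inequality, each cut retains at most a fraction $1-1/e$ of the volume. After $O(\log(1/\omega))$ cuts, some point of $(1-\omega)\hat\lambda+\omega\Delta$ has therefore been discarded. The query with the largest $\mathcal L(x',\lambda)$ then has dual error at most $\omega(2+\max\mathcal D-\min\mathcal D)$.

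Strong concavity bounds $|\lambda-\hat\lambda|$, and strong convexity bounds $|x'-x(\lambda)|$. Hence $|x'-x(\hat\lambda)|\le\sqrt\omega\,\mathrm{poly}(1/\epsilon)$. It suffices to take $1/\omega$ polynomial in $\Lambda/\epsilon$. ∎

**Lemma 5.** With probability at least $1-p/2$, every node $w$, at level $\ell$, satisfies
$$e_w(y_w)\le h_\ell^2,\qquad\|\hat J_w-J(y_w)\|_w\le(\ell+1)\delta\le\rho.\tag{6}$$

*Proof.* We argue by induction down the tree. Each application of Lemma 3 concerns points determined before its batch is drawn. There are $O((I+2)2^{kL})$ applications of Lemmas 3 and 4. For large $C_S$, the probability that a first failure occurs is therefore at most $p/2$. Assume that none occurs.

At the root, $e_w(x_0)\le1\le h_0^2$, and the second bound in Lemma 3 gives (6).

Now let $w$ have parent $v$, and write $h=h_\ell$. Lemma 1 gives
$$e_w(y_v)\le\tfrac12(2\sqrt2+1)^2h^2\le8h^2.$$
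Let $x_i^*$ minimize $\Phi_w+R_i$ over $X$, with optimal value $V_i$. We show by induction on $i$ that
$$\nu_i|z_i-x_i^*|^2\le200\eta/\Lambda^2.\tag{7}$$
We have $R_i\ge0$ and $V_{j+1}\le V_j+\frac{\nu_j}2|z_j-x_j^*|^2$. So (7) for $j<i$ implies
$$e_w(x_i^*)\le V_i-V_0\le100\,i\,\eta/\Lambda^2\le\eta/2.\tag{8}$$

*Model error at $x^*=x_i^*$.* Put
$$M=\nabla\hat f(x^*)-\nabla f(x^*),\qquad r=\hat f(x^*)-f(x^*),\qquad\lambda^*=\Pi(f(x^*)+w).$$
By (5), (6) at $v$ and Lemma 3, the pair
$$(r_0,M)=\hat J_v+J_{\mathcal A}(x^*)-J_{\mathcal A}(y_v)-J(x^*)$$
has $\|(r_0,M)\|_w\le\rho$. The same bounds give $|U_v-\nabla f_{\mathcal A}(y_v)|\le2\rho/h$. Lemmas 1 and 2 give $|\lambda^*-\lambda_w|\le h$ and $|x^*-y_v|\le8h\sqrt\kappa$. By (2), we conclude that
$$|M\lambda^*|\le\rho,\qquad|r|\le\rho\sqrt\kappa+(2\rho/h)\,8h\sqrt\kappa=17\sqrt\eta/\Lambda.\tag{9}$$

*Distance between the minimizers.* Let $\hat x$ minimize $H(\hat f+w)+R_i$ over $X$, and put $\hat\lambda=\Pi(\hat f(\hat x)+w)$ and $t=|\hat x-x^*|$. For each $\lambda\in\Delta$, the function $\langle\lambda,\hat f\rangle+R_i$ is $\nu_i$-strongly convex. The optimality conditions at $x^*$ and $\hat x$ therefore give
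$$\langle\lambda^*,\hat f(\hat x)-\hat f(x^*)\rangle+R_i(\hat x)-R_i(x^*)\ge\tfrac{\nu_i}2t^2-|M\lambda^*|\,t,$$
$$\langle\hat\lambda,\hat f(x^*)-\hat f(\hat x)\rangle+R_i(x^*)-R_i(\hat x)\ge\tfrac{\nu_i}2t^2 .$$
It follows that
$$\nu_it^2-|M\lambda^*|\,t\overset{(a)}\le-\langle\hat\lambda-\lambda^*,\hat f(\hat x)-f(x^*)-r\rangle\overset{(b)}\le-|\hat\lambda-\lambda^*|^2+|\hat\lambda-\lambda^*||r|\le\tfrac14|r|^2,$$
where (a) adds the two inequalities and (b) is firm nonexpansiveness of $\Pi$.

By Young's inequality and (9),
$$\nu_it^2\le|M\lambda^*|^2/\mu+|r|^2/2\le146\eta/\Lambda^2.$$
Adding the tolerance on $z_i$ proves (7), since $(\sqrt{146}+1)^2<200$.

Finally, $\nu_I\ge1/\eta$, so (7) gives $|z_I-x_I^*|\le\eta/2$. As $\Phi_w$ is 1-Lipschitz, (8) gives $e_w(y_w)\le\eta\le h^2$. The second half of (6) follows from (1), (5) and Lemma 3. ∎

**Lemma 6.** Given (6) at all leaves, the rule of Section 3.3 is an $\epsilon$-Pareto map with probability at least $1-p/2$ over $\mathcal B$.

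*Proof.* Fix $\lambda$ in the net and write $\gamma_w=\mathrm{gap}_\lambda(y_w)$. By (6) and Lemma 1, every leaf satisfies
$$|\Pi(a_w+w)-\lambda_w|\le\sqrt\eta/\Lambda+\sqrt{2\eta}\le2\sqrt\eta .$$
Choose $w^\circ\in W$ with $\lambda_{w^\circ}=\lambda$. By Lemma 1, a leaf whose cube contains $w^\circ$ is a candidate, and its gap is at most $\frac12(\sqrt2+1)^2\eta\le3\eta$. Every candidate $v$ has $|\lambda_v-\lambda|\le5h_L$, so (6) gives
$$|(U_v-\nabla f(y_v))\lambda|\le5\rho.\tag{10}$$

Take two candidates $v,w$. Put $\gamma=\max\{\gamma_v,\gamma_w\}$, $u=y_w-y_v$ and
$$Z(\xi)=\int_0^1\langle(\nabla f(y_v+tu;\xi)-\nabla f(y_v;\xi))\lambda,u\rangle\,dt .$$
By convexity, the segment from $y_v$ to $y_w$ has gap at most $\gamma$. Lemma 2 therefore gives $|u|^2\le8\kappa\gamma$, $|Z|\le4\kappa\gamma$ and $\mathbb EZ^2\le64\kappa\gamma^2$. Moreover,
$$\Gamma(v,w)-(\gamma_w-\gamma_v)=(Z_{\mathcal B}-\mathbb EZ)+\langle(U_v-\nabla f(y_v))\lambda,u\rangle .$$
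Since $b_L\ge\Lambda^6\kappa$, inequality (4) bounds the first term by $\gamma/4$ in absolute value. By (10), the second is at most $\sqrt{\eta\gamma}\le\gamma/4+\eta$ in absolute value. A union bound over the $O(\eta^{-2k})$ triples $(\lambda,v,w)$ gives, with probability at least $1-p/2$,
$$|\Gamma(v,w)-(\gamma_w-\gamma_v)|\le\tfrac12\max\{\gamma_v,\gamma_w\}+\eta .$$

Let $w^*$ be a candidate of smallest gap, and let $\hat w$ be the selected one. Then
$$\tfrac12\gamma_{\hat w}-\gamma_{w^*}-\eta\le\Gamma(w^*,\hat w)\le\max_v\Gamma(v,w^*)\le\tfrac12\gamma_{w^*}+\eta .$$
Thus $\gamma_{\hat w}\le3\gamma_{w^*}+4\eta\le13\eta$. The gap is 1-Lipschitz in $\lambda$ for the $\ell_1$ norm, so rounding adds at most $\eta$. Finally, $14\eta\le\epsilon$. ∎

**Proof of Theorem 1.** Correctness follows from Lemmas 5 and 6. Put $n_\ell=\min\{n,\kappa h_\ell^2/\epsilon\}$. By Lemma 4, the number of calls is
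$$\tilde O\Big(\sum_{\ell=0}^Lh_\ell^{-k}\big(n_\ell+\sqrt{n_\ell\kappa}\big)\Big),\qquad\sqrt\epsilon\lesssim h_\ell\lesssim1 .$$
There are logarithmically many levels, so it suffices to bound each summand by $O(Q^*)$.

- If $k=1$, then $n_\ell\le h_\ell\sqrt{n\kappa/\epsilon}$ and $n_\ell\lesssim h_\ell\kappa/\epsilon$. Also $\sqrt{n_\ell\kappa}/h_\ell\lesssim\min\{\sqrt{n\kappa/\epsilon},\kappa/\sqrt\epsilon\}$.
- If $k\ge2$ and $n\ge\kappa$, the summand is $O(\kappa h_\ell^{2-k}/\epsilon)=O(\kappa\epsilon^{-k/2})$.
- If $k\ge2$ and $n<\kappa$, it is at most $2\sqrt{n\kappa}\,h_\ell^{-k}=O(\sqrt{n\kappa}\,\epsilon^{-k/2})$. ∎

## Appendix B: Proofs of the Lower Bounds

Here $\mu\ge0$ is arbitrary and $\kappa=1/\max\{\mu,\epsilon\}$. We construct two small hard problems and then place independent copies at many positions on the front. Hidden signs and smoothed maxima are classical tools (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015), as is assigning separate variables to different samples (Woodworth and Srebro, 2016).

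**Definition 3 (Gadget).** A gadget consists of an accuracy $\gamma>0$, a centered cube $Z\subset\mathbb R^m$, a fixed function $g_0$, and random functions $g_1,\dots,g_q$ on $\mathbb R^m$. We require that:

- every $g_i$, $0\le i\le q$, is convex and 3-smooth, with $|\nabla g_i|\le2$ on $Z$;
- $|g_i-g_0|\le3$ and $|\nabla g_i-\nabla g_0|\le2$ everywhere;
- $|\zeta|^2\le10^6m\gamma$ on $Z$.

Given $\nu\in[0,\frac1{4m}]$, put $P(\zeta)=\frac1q\sum_{i=1}^qg_i(\zeta)+\frac\nu2|\zeta|^2$. A point $\zeta\in Z$ *solves* the gadget if $P(\zeta)-\min_ZP<\gamma$. A query returns the value and gradient of one $g_i$ at one point. The gadget is *$T$-hard* if, for every such $\nu$, any algorithm making a possibly random number $Q'$ of queries solves it with probability at most $\frac18+\mathbb EQ'/T$.

**Lemma 7.** For $m\ge300$, there is a $(\sqrt m/160)$-hard gadget with $q=1$ and $\gamma=1/8$.

*Proof.* Let $Z=[-1,1]^m$. Take independent uniform signs $\sigma_i$ and standard exponential variables $\theta_i$. With $H$ defined in the appropriate dimension, set
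$$g_0(\zeta)=H(\zeta-2\mathbf 1,-\zeta-2\mathbf 1),\qquad g_1(\zeta)=H\big(\zeta-2\mathbf 1,-\zeta-2\mathbf 1,(\sigma_i\zeta_i-\theta_i)_{i\le m}\big).$$
The requirements hold because $H$ is 1-smooth, its gradient lies in the simplex, and $\max_a u_a-\frac12\le H(u)\le\max_au_a$.

*Information in a query.* If $u$ is the argument of $H$ in $g_1$, then $\nabla H(u)=((u_a-t)_+)_a$, where $t$ solves $\sum_a(u_a-t)_+=1$. We reveal $t$ and *open* every coordinate with $|\zeta_i|-\theta_i\ge t$, by revealing $(i,\sigma_i,\theta_i)$. This information determines the answer to the query.

The transcript is unchanged if the unopened pairs $(\sigma_i,\theta_i)$ are varied subject to $\theta_i>|\zeta_i|-t$ for all past queries. Given the transcript, these pairs are therefore independent. Each consists of a uniform sign and an independent standard exponential with a known shift.

*A query opens at most $10\sqrt m$ new coordinates in expectation.* We may assume that more than $8\sqrt m$ coordinates are unopened. Let $M(s)$ be the conditional expected number of them with $|\zeta_i|-\theta_i\ge s$. The function $M$ is $m$-Lipschitz, and we can choose $s$ with $M(s)=8\sqrt m$.

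Count the coordinates that also satisfy $\sigma_i=\operatorname{sign}\zeta_i$, with $\operatorname{sign}0=1$. This count is a sum of independent indicators with mean $4\sqrt m$. By Chebyshev's inequality, it is at least $2\sqrt m$ except with probability $1/\sqrt m$. When it is, the equation for $t$ forces $t\ge s-1/(2\sqrt m)$. The expected number of newly opened coordinates is thus at most
$$M\big(s-\tfrac1{2\sqrt m}\big)+m/\sqrt m\le10\sqrt m .$$

*Conclusion.* By Markov's inequality, at most $m/16$ coordinates are opened in total, except with probability $160\,\mathbb EQ'/\sqrt m$. By Chebyshev's inequality, at least $m/8$ coordinates have $\theta_i\le1/4$, except with probability $1/16$. When both events hold, at least $m/16$ such coordinates are unopened.

Their signs remain independent and uniform given the transcript and $\theta$. Except with probability $2^{-m/16}\le1/16$, one of them has $\sigma_i\zeta_i\ge0$ at the output $\zeta$. Then $P(\zeta)\ge-3/4$, whereas $P(-\sigma)\le-1+1/8$. So the gadget is not solved. ∎

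**Lemma 8.** For $q\ge2000$, there is a $(q/2)$-hard gadget with $m=1$ and $\gamma=10^{-4}/q$.

*Proof.* Define $\psi$ by $\psi(0)=0$ and $\psi'(\zeta)=\min\{1,(2-|\zeta|)_+\}$. For independent uniform signs $\sigma_i$, let
$$g_0(\zeta)=\tfrac12\zeta^2,\qquad g_i(\zeta)=\tfrac12\zeta^2-\sigma_i\psi(\zeta),\tag{11}$$
and take $Z=[-4/\sqrt q,4/\sqrt q]$. The requirements of Definition 3 are immediate. On $Z$, we have $P(\zeta)=\frac{1+\nu}2\zeta^2-\bar\sigma\zeta$, where $\bar\sigma$ is the mean sign.

Except with probability $1/16$, we have $\bar\sigma\in Z$. A solution must then satisfy $|(1+\nu)\zeta-\bar\sigma|<\sqrt{3\gamma}$.

Except with probability $2\mathbb EQ'/q$, at least $q/2$ signs are unqueried. Their sum is supported on a lattice of spacing 2 and has atoms of mass at most $\sqrt{2/q}$. The required inequality therefore has conditional probability at most $(q\sqrt{3\gamma}+1)\sqrt{2/q}\le1/16$. ∎

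Let $N=\lfloor c_1\kappa\rfloor$ for a sufficiently small absolute constant $c_1$. We choose $c_0\le10^{-11}$ small enough that $N\ge600$.

**Lemma 9 (Gluing).** Take a gadget and an integer $r\ge1$ with $rm\le N$ and $rq\le n$. Suppose that $h=\sqrt{720\epsilon/\gamma}\le1$. Then, for some $K\ge(40kh)^{-k}$, there is an instance of dimension $k+rm$, built from $Kr$ independent copies of the gadget, such that:

1. Assumption 1 holds, with gradients bounded by $1/2$ on $X$.
2. Each IFO call can be answered with at most one query to one copy.
3. A fixed rule extracts, from any $\epsilon$-Pareto map, solutions to at least $9/10$ of the copies.

*Proof.* Let $\mathcal C=(10\mathbb Z)^k\cap[0,\frac1{4kh}]^k$ and $K=|\mathcal C|$. Index the copies by $(c,j)\in\mathcal C\times[r]$. Let $\varphi(u)$ equal $0$ for $u\le-1$, $(u+1)^2/4$ for $|u|\le1$, and $u$ for $u\ge1$. Define
$$G_{ji}(\tau,\zeta)=\tfrac12|\tau|^2+g_0(\zeta)+\sum_{c\in\mathcal C}\varphi\big(g_i^{c,j}(\zeta)-g_0(\zeta)+4-\tfrac12|\tau-c|^2\big).$$
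The term for $c$ vanishes when $|\tau-c|\ge4$. In the region $|\tau-c|<5$, we therefore have $G_{ji}=A+\varphi(B-A)$, where
$$A=\tfrac12|\tau|^2+g_0(\zeta),\qquad B=g_i^{c,j}(\zeta)+4+\langle c,\tau\rangle-\tfrac12|c|^2 .$$
Both $A$ and $B$ are convex and 3-smooth. The map $(A,B)\mapsto A+\varphi(B-A)$ is convex and nondecreasing in each argument. Hence $G_{ji}$ is locally convex everywhere, and so it is convex.

Its gradient is $(1-\varphi')\nabla A+\varphi'\nabla B$. Since $\varphi'$ is $\frac12$-Lipschitz and $|\nabla B-\nabla A|^2\le29$ in the region above, $G_{ji}$ is 18-smooth. Since $\varphi(u)\ge\max\{0,u\}$, with equality for $|u|\ge1$, we also have
$$G_{ji}(\tau,\zeta)-\langle c,\tau\rangle+\tfrac12|c|^2-4\ \ge\ g_i^{c,j}(\zeta),\quad\text{with equality at }\tau=c.\tag{12}$$

*The instance.* Write $x=h(\tau,\zeta_1,\dots,\zeta_r)$, and let $X=\{h|\tau|\le\frac14,\ \zeta_j\in Z\text{ for all }j\}$. With the convention $\tau_S=0$, sample $(j,i)$ has losses
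$$f_s(x;j,i)=\tfrac1{36}\big(h^2G_{ji}(\tau,\zeta_j)-h\tau_s\big)+\tfrac\mu2|x|^2 .$$
For $n=\infty$, draw $(j,i)$ uniformly. For finite $n$, repeat each sample $\lfloor n/(rq)\rfloor$ times and give the remaining samples the loss $\frac\mu2|x|^2$. In the population objective, this replaces $1/36$ by some $\alpha\in[1/72,1/36]$.

On $X$, we have $h^2\sum_j|\zeta_j|^2=O(rm\epsilon)=O(c_1)$ with absolute constants. So $X$ has diameter at most 1 for small $c_1$. The losses are $\mu$-strongly convex and $(\frac12+\mu)$-smooth. Their gradients on $X$ have norm at most $\frac1{36}(\frac14+6h+1)+\mu\le\frac12$. This proves claim 1. Claim 2 holds because at most one center satisfies $|\tau-c|<4$.

*Extracting solutions.* Put $\beta=\mu/\alpha\le1$ and $\nu=r\beta$, which is at most $1/(4m)$ for small $c_1$. For $c\in\mathcal C$, let $\lambda^c\in\Delta$ have first $k$ coordinates $(1+\beta)hc$. By (12), for a constant $C_c$ independent of $x$,
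$$\frac{F_{\lambda^c}(x)}{\alpha h^2}+C_c\ \ge\ \frac\beta2|\tau-c|^2+\frac1r\sum_{j=1}^rP^{c,j}(\zeta_j),$$
with equality at the feasible choice $\tau=c$. Consequently,
$$\mathrm{gap}_{\lambda^c}(x)\ge\frac{\alpha h^2}r\sum_{j=1}^r\Big(P^{c,j}(\zeta_j)-\min_ZP^{c,j}\Big).$$
Since $\alpha h^2\gamma\ge10\epsilon$, at least $9/10$ of the blocks $\zeta_j$ of $\hat x(\lambda^c)$ solve their copies. This proves claim 3. ∎

**Proof of Theorem 2.** Apply Lemma 9 with a $T$-hard gadget. The algorithm solves an expected fraction at least $\frac23\cdot\frac9{10}=\frac35$ of the copies.

For any one copy, the other copies can be regarded as the algorithm's internal randomness. The query counts over all copies sum to at most $Q$. Averaging the hardness bound gives $\frac35\le\frac18+\frac Q{KrT}$, and hence
$$Q\ge KrT/3.\tag{13}$$

First use Lemma 7 with $r=\min\{n,\lfloor N/300\rfloor\}$ and $m=\lfloor N/r\rfloor$. Then $K=\Omega(\epsilon^{-k/2})$ and $rT=\Omega(\sqrt{rN})$. By (13),
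$$Q=\Omega\big(\min\{\sqrt{n\kappa},\kappa\}\,\epsilon^{-k/2}\big).$$
This proves the theorem for $S\ge3$, and also for $S=2$ when $n<2000N$.

In the remaining case, use Lemma 8 with $r=N$ and $q=\lfloor\min\{n/N,10^{-7}/\epsilon\}\rfloor\ge2000$. Then $h\le1$ and $K=\Omega((q\epsilon)^{-1/2})$. By (13),
$$Q=\Omega\big(\kappa\sqrt{q/\epsilon}\big)=\Omega\big(\min\{\sqrt{n\kappa/\epsilon},\kappa/\epsilon\}\big).\qquad∎$$

**Proof of Theorem 3.** Use the functions (11) with $q=m=1$, $Z=[-1,1]$ and $\gamma=1/4$. This is a gadget, and any solution has the same sign as its hidden $\sigma$. Apply Lemma 9 with $r=N$. Let $f$ be the resulting population objective, in dimension $d=k+r$. Replace the samples by
$$f_s(x;\xi)=f_s(x)+\xi_0+\sum_{i=1}^d\xi_ix_i .$$
Here the $\xi_i$ are independent, with density $\pi_a(u)=a^{-1}\cos^2(\frac{\pi u}{2a})$ on $[-a,a]$, where $a=1/(2\sqrt d)$. The population objective is unchanged, and Assumption 1 still holds.

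The objectives differ by known linear functions. A call with a fresh sample is therefore equivalent to observing
$$\big(f_S(x)-\langle\nabla f_S(x),x\rangle,\ \nabla f_S(x)\big)+\xi .$$

Consider flipping the sign of copy $(c,j)$. The mean of this observation changes only if $|\tau-c|<4$, and then by a vector of norm $O(h/r)$. Indeed, the value changes by $O(h^2/r)$ and the gradient by $O(h/r)$. The gradient change is confined to the $\tau$ coordinates and, when $|\zeta_j|\le2$, the $\zeta_j$ coordinate. The corresponding coordinates of $x$ are $O(1)$.

We have $\int((\sqrt{\pi_a})')^2=\pi^2/(4a^2)$. Hence the Hellinger affinity between the law of $\xi$ and its shift by $u$ is at least $1-\pi^2|u|^2/(8a^2)$. For a call with $|\tau-c|<4$, the affinity between the two answer distributions is thus at least $1-\vartheta$, where $\vartheta=O(dh^2/r^2)=O(\epsilon/\kappa)$. For other calls, the two distributions coincide.

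Let $Q_c$ count the calls with $|\tau-c|<4$. Fix the other signs, and stop the algorithm just before its $(T+1)$st such call. By induction over the calls, the two stopped transcripts have affinity at least $1-T\vartheta$. Their total variation distance is therefore at most $\sqrt{2T\vartheta}$. This is at most $1/20$ for $T=\lfloor c_S\kappa/\epsilon\rfloor$ with $c_S>0$ small enough.

So copy $(c,j)$ is solved with probability at most $\frac12+\frac1{40}+\frac{\mathbb EQ_c}{T+1}$. Averaging over the copies and using $\sum_cQ_c\le Q$ gives
$$\frac35\le\frac{21}{40}+\frac Q{K(T+1)} .$$
Since $K=\Omega(\epsilon^{-k/2})$, we conclude that $Q=\Omega(\kappa\epsilon^{-(S+1)/2})$. ∎
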